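# Optimal Feature and Parameter Counts for Measure-Valued Neural Networks Simulating Noiseless McKean–Vlasov Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned mean-field models are trained on drifts but judged on trajectories, and accurate trajectories can be much cheaper than an accurate drift. We determine the worst-case cost of accurate trajectories for the measure-valued neural networks of Lyu, Yu and Schaeffer. The dynamics are deterministic, first order and continuous in time. One autonomous model must reach Wasserstein error $\epsilon$ on a fixed time interval from every initial distribution on $[0,1]^d$. Its weights, depth and number of pooling rounds are unrestricted.

For Lipschitz drifts, the optimal number of features is $\Theta(\epsilon^{-d})$ and the optimal ReLU network size is $\exp(\Theta(\epsilon^{-d}))$. For Lipschitz drifts with $r$ linear order parameters and small $\epsilon$, they are exactly $r$ and $\Theta(\epsilon^{-(d+r)/2})$. The lower bounds come from a degree argument: an accurate model of a system with attracting clusters must have an exact rest state with mass in every cluster. The same argument shows that some Lipschitz pairwise kernels require $\Omega(\epsilon^{-d/2}/\log\epsilon^{-1})$ features. For a periodically anchored Motsch–Tadmor model, the feature count at small fixed error grows at least linearly with the volume of the domain, while logarithmic growth suffices without the normalization.

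## 1 Introduction

Large populations of interacting agents are often described by a drift $b(x,\mu)$ that depends on the state $x$ of one agent and the distribution $\mu$ of all of them. The measure-valued neural network (MVNN) of [1], a relative of Deep Sets [2] and of cylindrical mean-field networks [3], represents this drift through $k$ averaged features of $\mu$. For a Lipschitz drift, [1, Theorem 2.4] reaches accuracy $\epsilon$ with $O(\epsilon^{-d})$ features and network size $\exp(O(\epsilon^{-d}\log\epsilon^{-1}))$. When the drift depends on $r$ linear order parameters, [1, Theorem 2.7] uses width $O(\epsilon^{-(d+r)})$ and logarithmic depth. We ask how far these costs can be reduced if only the simulated distributions, or *rollouts*, have to be accurate.

The closest lower bounds concern the approximation of a given function. Universality on $N$-point sets requires $N$ features on the line [4] and $d(N-1)$ features in dimension $d$ [5]. Exponential width separations hold for analytic activations [6], and generic operators require exponentially many parameters [7]. For ReLU networks on a cube, the optimal size follows from VC-dimension estimates [8–10].

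These results do not transfer to rollouts. The evolving state can act as a clock and a memory, and fast oscillations can average to a field that the network is unable to represent [11, 12]. Proposition 2.1 gives, for every $r$, a drift that needs $r$ features although two features reproduce its flow to any accuracy. A lower bound for rollouts has to exclude all such mechanisms.

We do this by finding a state in which the model does not move at all. Producing equilibria from attraction by fixed-point theory is classical [14, 15]. Liu, Lü and Zuazua [13] recently used Brouwer's theorem to obtain a qualitative obstruction for autonomous neural flows. The difficulty here is that a Wasserstein error bound barely constrains a light cluster, which is free to escape. Our main idea is to let the cluster masses depend on the unknown positions, so that mass is shifted onto whichever clusters are about to escape.

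The results, all for noiseless dynamics and worst-case initial distributions, are the following.

- An accurate Lipschitz model of a system with attracting clusters has an exact rest state that charges every cluster. The accuracy required is independent of the number of clusters and of the model's Lipschitz constant (Theorem 2.2).
- For Lipschitz drifts, the feature count of [1] is optimal even for rollouts. The logarithm in the exponent of the size can be removed, and the remaining exponent has the optimal order (Theorem 2.4).
- With $r$ order parameters, the optimal feature count is $r$ and the optimal size exponent is $(d+r)/2$ (Theorem 2.5).
- Many features are also needed for general pairwise kernels and for an anchored Motsch–Tadmor model (Theorems 3.1 and 3.2).

The lower bounds are the main contribution. The matching upper bounds use standard tools.

## 2 Simulating McKean–Vlasov Flows with Finitely Many Features

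Fix $d\ge1$ and $T>0$. Let $\Delta_n$ be the set of probability vectors with $n$ positive entries, and let $u=(1/n,\dots,1/n)$. For $x\in(\mathbb R^d)^n$ and $w\in\Delta_n$, write
$$\mu_{x,w}=\sum_i w_i\delta_{x_i},\qquad \|x\|_w=\sum_i w_i|x_i|.$$
A drift $b$ moves the atoms according to
$$\dot x_i=b(x_i,\mu_{x,w}),\qquad i=1,\dots,n,\tag{1}$$
and we set $S^b_t\mu_{x,w}=\mu_{x(t),w}$. The pair $(x,w)$ is a *rest state* if all velocities in (1) vanish.

### 2.1 Measure-Valued Networks and Rollout Error

The rollout error of a model $\hat b$ is
$$\mathcal E(b,\hat b)=\sup_\mu\ \sup_{0\le t\le T}W_1\big(S_t^b\mu,\ S_t^{\hat b}\mu\big),$$
where $\mu$ ranges over finitely supported probability measures on $\Omega$. Except in Theorem 3.2, $\Omega=[0,1]^d$. Flows of Lipschitz drifts are continuous in the initial law. For such drifts, the supremum is therefore the same over all probability measures on $\Omega$, over smooth densities, or over empirical measures of all sizes.

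A *$k$-feature model* has the form
$$\hat b(x,\mu)=\varphi_{\rm int}(x,z_1,\dots,z_k),\qquad z_j=\big\langle\varphi_j(\cdot,z_1,\dots,z_{j-1}),\mu\big\rangle\in\mathbb R,\tag{2}$$
where all maps are globally Lipschitz with arbitrary constants. The MVNN is the case in which no $\varphi_j$ uses earlier features. The general form also covers stacked pooling layers.

A *ReLU model* is a model (2) computed by one acyclic graph of input nodes, affine units, ReLU units, and pooling nodes that average their input over $\mu$. Its *size* is the number of nodes plus edges.

We use one structural property of (2). Let $z$ be the features of $\mu_{x,w}$, and put $f_i=(\varphi_j(x_i,z_1,\dots,z_{j-1}))_{j\le k}\in\mathbb R^k$. Induction on $j$ shows that, for $w'\in\Delta_n$,
$$\sum_i(w_i'-w_i)f_i=0\quad\Longrightarrow\quad \hat b(\cdot,\mu_{x,w'})=\hat b(\cdot,\mu_{x,w}).\tag{3}$$
This limits the accuracy of the drift. By itself it does not limit the accuracy of rollouts.

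**Proposition 2.1 (Accurate Rollouts from an Inaccurate Drift).** *Let $d=3$ and $r\ge3$. There is a bounded Lipschitz pairwise drift $b$ such that every model with fewer than $r$ features has uniform drift error at least $1/(4r(r+1))$, while $\inf\mathcal E(b,\hat b)=0$ over two-feature MVNNs.*

Appendix A contains the proof.

### 2.2 Persistence of Clustered Rest States

The model in Proposition 2.1 uses the motion of the population as a clock. The following assumption forces any such clock to stop.

**Assumption 1 (Attracting Clusters).** There are $R>0$ and sites $c_1,\dots,c_n$, at mutual distances at least $4R$, whose closed balls $\bar B(c_i,R)$ lie in $\Omega$. Put $\mathcal X=\prod_i\bar B(c_i,R)$. There is a continuous map $a:\Delta_n\to\mathcal X$ with $|a_i(w)-c_i|\le R/2$ such that
$$W_1\big(S_t^b\mu_{x,w},\ \mu_{a(w),w}\big)\le e^{-t/4}\|x-a(w)\|_w\qquad(x\in\mathcal X,\ w\in\Delta_n,\ 0\le t\le T).$$

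From now on, $\kappa=1-e^{-T/8}$.

**Theorem 2.2 (Persistence of Clustered Rest States).** *Let $b$ satisfy Assumption 1. Let $\hat b$ be Lipschitz in the state and in $W_1$, with any constant, and suppose $\mathcal E(b,\hat b)\le\epsilon$.*

*(i) Every rest state $(x,w)\in\mathcal X\times\Delta_n$ of $\hat b$ satisfies $\|x-a(w)\|_w\le\epsilon/\kappa$.*

*(ii) Let $\bar w\in\Delta_n$ and $0\le\beta<1$. If*
$$\epsilon<\frac{\kappa R}{4}\Big(\frac\beta2+(1-\beta)\min_i\bar w_i\Big),\tag{4}$$
*then $\hat b$ has a rest state $(x,w)\in\mathcal X\times\Delta_n$ with $w\ge(1-\beta)\bar w$ coordinatewise.*

**Corollary 2.3 (Reweighting a Rest State).** *Let $b$ satisfy Assumption 1, and let $\hat b$ be a $k$-feature model with $\mathcal E(b,\hat b)\le\epsilon<\kappa R/16$. There are $w^*\in\Delta_n$ with $w^*\ge u/2$ and $f_1,\dots,f_n\in\mathbb R^k$ such that any two elements $w',w''$ of*
$$\mathcal F=\Big\{w\in\Delta_n:\ \sum_i(w_i-w_i^*)f_i=0\Big\}$$
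*satisfy*
$$\sum_i\min(w_i',w_i'')\,|a_i(w')-a_i(w'')|\le2\epsilon/\kappa.\tag{5}$$

Both statements are proved in Appendix B.

The freedom to take $\beta>0$ is what makes the feature bound sharp. With fixed uniform masses and $R\asymp n^{-1/d}$, condition (4) requires $\epsilon\lesssim n^{-1-1/d}$. This would give only $k\gtrsim\epsilon^{-d/(d+1)}$, which shows no curse of dimensionality. With $\beta=1/2$, accuracy of order $n^{-1/d}$ is enough.

### 2.3 Optimal Feature and Parameter Counts

For a class $\mathcal C$ of drifts, let $k(\mathcal C,\epsilon)$ be the least $k$ such that every $b\in\mathcal C$ has a $k$-feature model with rollout error at most $\epsilon$. Define $P(\mathcal C,\epsilon)$ in the same way using the size of ReLU models. The whole model, including its graph and features, may depend on $b$. Asymptotic statements hold for all sufficiently small $\epsilon$, with constants depending on $d$, $T$ and, where present, $r$.

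Let $\mathcal B$ consist of the drifts with $|b|\le1$ and
$$|b(x,\mu)-b(y,\nu)|\le|x-y|+W_1(\mu,\nu).$$

**Theorem 2.4 (Optimal Rates for Lipschitz Drifts).**
$$k(\mathcal B,\epsilon)\asymp\epsilon^{-d},\qquad \log P(\mathcal B,\epsilon)\asymp\epsilon^{-d}.$$
*One ReLU MVNN, with an embedding independent of $b$, attains both upper bounds.*

Appendix C contains the proof. Thus learned features, repeated pooling and very large weights improve neither worst-case order.

Next consider the finite-dimensional dependence of [1, Assumption 1]. For $r\ge1$, let $\mathcal B_r$ consist of the drifts $G(x,\langle g,\mu\rangle)$, where $|G|,|g|\le1$, the map $g:\mathbb R^d\to\mathbb R^r$ is 1-Lipschitz, and $G$ is 1-Lipschitz in each of its two arguments.

**Theorem 2.5 (Optimal Rates with Finitely Many Order Parameters).** *If $\epsilon<\kappa/(256(r+1)^3)$, then $k(\mathcal B_r,\epsilon)=r$. Moreover,*
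$$P(\mathcal B_r,\epsilon)\asymp\epsilon^{-(d+r)/2}.$$

Appendix D contains the proof. The gain over the exponent $d+r$ comes from the very deep networks of [9]. The lower bound shows that running the network as a dynamical system brings no further gain.

## 3 Extensions to Pairwise and Normalized Interactions

### 3.1 Pairwise Interactions

The hard drifts in Theorem 2.4 are nonlinear in the measure, but a curse of dimensionality is already present for linear dependence. Let $\mathcal B_{\rm pair}$ consist of the drifts $\int K(x,y)\,\mu(dy)$, where $|K|\le1$ and $K$ is 1-Lipschitz in each argument. The kernel need not be radial or translation invariant.

**Theorem 3.1 (Curse of Dimensionality for Pairwise Drifts).**
$$\frac{\epsilon^{-d/2}}{\log\epsilon^{-1}}\ \lesssim\ k(\mathcal B_{\rm pair},\epsilon)\ \lesssim\ \epsilon^{-d}.$$

Appendix E contains the proof. We do not know the exact exponent.

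### 3.2 Anchored Motsch–Tadmor Dynamics

The first benchmark of [1] is the normalized interaction of Motsch and Tadmor [19]. We consider a version with a compactly supported kernel and a periodic anchoring field. Let $\phi\ge0$ be smooth, equal to $1$ on $[0,6]$ and to $0$ on $[7,\infty)$. Define
$$\Lambda=16\mathbb Z^d+(4,\dots,4)+\{0,4e_1\},\qquad U(x)=7\sum_{c\in\Lambda}\min\{1,(2-|x-c|)_+\}\,(c-x).$$
We compare
$$b_{\rm MT}(x,\mu)=U(x)+\frac{\int\phi(|y-x|)(y-x)\,\mu(dy)}{\int\phi(|y-x|)\,\mu(dy)}$$
with the drift $b_{\rm add}$ obtained by deleting the denominator. System (1) is well posed for $b_{\rm MT}$, since speeds are bounded and the denominator at $x_i$ is at least $w_i$.

**Theorem 3.2 (The Cost of Normalization).** *Let $\Omega=[0,16L]^d$ for an integer $L\ge2$.*

*(i) Every model with $k\le L^d/4$ features has $\mathcal E(b_{\rm MT},\hat b)\ge\kappa/1024$.*

*(ii) For $0<\epsilon<1/2$, some MVNN with at most $C\epsilon^{-2}\log(L/\epsilon)$ features has $\mathcal E(b_{\rm add},\hat b)\le\epsilon$. Here $C$ depends only on $d,T,\phi$.*

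Appendix F contains the proof. Part (ii) is the random-feature argument of [20], included for comparison.

## 4 Discussion

For the two drift classes studied in [1], we have found the optimal order of the feature count for noiseless rollouts, together with the optimal size up to the constants stated in Theorems 2.4 and 2.5. A rest state turns a question about trajectories into a finite-dimensional one. Linear algebra then bounds the number of features, and real algebraic geometry bounds the number of parameters.

The hard initial distributions are concentrated near clusters, and the same model must serve every particle number. The proofs do not cover a fixed particle number, initial densities with a common bound, a fixed positive noise level, a fixed Euler step, or models given time as an input. The exact pairwise exponent, the Motsch–Tadmor model without anchoring, and the optimal rates for second-order systems are left open.

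## Appendix A. Proof of Proposition 2.1

Write the state as $(\xi,\tau,y)$. Choose bounded Lipschitz functions $\psi_1,\dots,\psi_r$ with $\psi_j(l/r)=\delta_{jl}$ for $0\le l\le r$. Set
$$b=\Big(0,\ 1,\ \sum_j\psi_j(\xi)m_j\Big),\qquad m_j=\int\psi_j(\xi)\,d\mu.$$

Place atoms at $(l/r,0,0)$, $0\le l\le r$. At atom $j\ge1$, the last component of $b$ equals $w_j$. If $k<r$, then (3) gives a vector $v$ with $\sum_l v_l=0$ and $\max_l|v_l|=1/(2(r+1))$ such that $\hat b$ is the same for the masses $u$ and $u+v$. Some $j\ge1$ has $|v_j|\ge1/(2r(r+1))$, which proves the drift bound.

For the rollout statement we use averaging as in [11, 12]. Take $z_1=\int\tau\,d\mu$ and $z_2=\int y\,d\mu$. Keep the first two components of $b$, and let
$$\hat b_3=\sum_j\psi_j(\xi)\big[\eta j\lambda\cos(j\lambda z_1)+2\eta^{-1}z_2\sin(j\lambda z_1)\big].$$
Along the flow, $\xi$ and $m_j$ are constant and $\dot z_1=1$. Put $\tilde y=y-\eta\sum_j\psi_j(\xi)\sin(j\lambda z_1)$, and let $\tilde z$ be its population mean. Then
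$$\dot{\tilde y}=2\sum_j\psi_j(\xi)\sin(j\lambda z_1)\Big[\eta^{-1}\tilde z+\sum_l m_l\sin(l\lambda z_1)\Big].$$
Averaging over the population and applying Grönwall's inequality bounds $\tilde z$ and $\dot{\tilde z}$ by a constant $C_\eta$, independent of $\lambda$ and of the initial law on $\Omega$. Integration by parts bounds the time integral of the terms containing $\tilde z$ by $C_\eta'/\lambda$. Also,
$$\int_0^t2\sin(j\lambda z_1)\sin(l\lambda z_1)\,ds=t\delta_{jl}+O(1/\lambda).$$
Hence every particle stays within $C\eta+C_\eta''/\lambda$ of its true position. Choose $\eta$ small and then $\lambda$ large. Clipping $z_2$ outside its bounded range makes $\varphi_{\rm int}$ globally Lipschitz without changing these trajectories. ∎

## Appendix B. Proof of Theorem 2.2 and Corollary 2.3

For $x,x'\in\mathcal X$ and $j\ne i$, we have $|x_i-x_j'|\ge2R\ge|x_i-x_i'|$. Matching equal labels is therefore optimal:
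$$W_1(\mu_{x,w},\mu_{x',w})=\|x-x'\|_w.\tag{6}$$

**Part (i).** At a rest state, $S_T^{\hat b}\mu_{x,w}=\mu_{x,w}$. Assumption 1 and (6) give
$$\|x-a(w)\|_w\le\epsilon+e^{-T/4}\|x-a(w)\|_w,$$
and $1-e^{-T/4}\ge\kappa$.

**Part (ii).** *Step 1: masses that follow the displacements.* Let $\rho=R/4$ and $D=\{y\in(\mathbb R^d)^n:\max_i|y_i|\le\rho\}$. For $y\in D$, define
$$p_i(y)=(|y_i|-\rho/2)_++\rho-\max_j|y_j|,\qquad \omega_i(y)=(1-\beta)\bar w_i+\beta\frac{p_i(y)}{\sum_jp_j(y)}.$$
The $p_i$ are nonnegative and never all zero, so $\omega:D\to\Delta_n$ is continuous. On $\partial D$, some $|y_i|$ equals $\rho$, and $p_i(y)>0$ only if $|y_i|>\rho/2$. By (4),
$$\|y\|_{\omega(y)}\ge\rho\Big((1-\beta)\min_i\bar w_i+\frac\beta2\Big)>\frac\epsilon\kappa\qquad(y\in\partial D).\tag{7}$$

*Step 2: a two-parameter family of maps.* Let $V^w(x)=(\hat b(x_i,\mu_{x,w}))_i$, and let $\Phi_s^w$ be its flow with the masses $w$ held fixed. The field is jointly continuous, and it is Lipschitz in $x$ uniformly in $w$. Thus $\Phi_s^w(x)$ is globally defined and continuous in $(s,w,x)$. For $0\le s\le T$, $1\le\lambda\le2$ and $y\in D$, put
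$$H_{s,\lambda}(y)=\Phi_s^w\big(a(w)+y\big)-a(w)-\lambda y,\qquad w=\omega(y).$$
Both $a(w)+y$ and $a(w)+\lambda y$ lie in $\mathcal X$. If $H_{s,\lambda}(y)=0$, the model carries $\mu_{a(w)+y,w}$ to $\mu_{a(w)+\lambda y,w}$ in time $s$. Measuring distance to $\mu_{a(w),w}$ and using (6), we get
$$(\lambda-e^{-s/4})\,\|y\|_w\le\epsilon.\tag{8}$$

*Step 3: no zeros on the boundary.* If $\lambda=2$ or $s\ge T/2$, then $\lambda-e^{-s/4}\ge\kappa$. In these cases (7) and (8) exclude zeros on $\partial D$.

Now suppose $H_{s,1}(y)=0$ with $0<s\le T$. Then $a(w)+y$ is a periodic point of $\Phi^w$ with period $s$. Some multiple $s'$ of $s$ lies in $[T/2,T]$, and $H_{s',1}(y)=0$. So again $y\notin\partial D$.

*Step 4: the degree.* Fix $s\in(0,T]$ and move the parameters along the polygonal path
$$(0,2)\ \to\ (T,2)\ \to\ (T,1)\ \to\ (s,1).$$
By Step 3, the Brouwer degree of $H$ on $D$ at $0$ is constant along this path. Since $H_{0,2}(y)=-y$, the degree is $(-1)^{nd}$. Therefore $H_{s,1}$ has a zero.

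We obtain $x^s\in\mathcal X$ and $w^s\ge(1-\beta)\bar w$ with
$$\frac1s\int_0^sV^{w^s}\big(\Phi_t^{w^s}(x^s)\big)\,dt=0.$$
Let $s\to0$ along a sequence for which $(x^s,w^s)$ converges. The limit $(x,w)$ satisfies $V^w(x)=0$ and $w\ge(1-\beta)\bar w$. ∎

**Proof of Corollary 2.3.** Part (ii), with $\bar w=u$ and $\beta=1/2$, gives a rest state $(x^*,w^*)$. Take the vectors $f_i$ from (3) at this state. Then $(x^*,w)$ is a rest state for every $w\in\mathcal F$, so part (i) gives $\|x^*-a(w)\|_w\le\epsilon/\kappa$. Apply this to $w'$ and $w''$ and use the triangle inequality. ∎

## Appendix C. Proof of Theorem 2.4

### C.1 Drifts with prescribed equilibria

The unit cube contains $\lfloor1/(4R)\rfloor^d$ sites placed as in Assumption 1. Given such sites, let
$$\chi_i(x)=\min\{1,(2-|x-c_i|/R)_+\}.$$
The supports of these functions have disjoint interiors. For functionals $F_i$ with values in $[0,1]$ that are $1/R$-Lipschitz in $W_1$, define
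$$b(x,\mu)=\frac14\sum_i\chi_i(x)\Big(c_i-x+\frac R2F_i(\mu)e_1\Big).\tag{9}$$
This drift is bounded by $5R/8$. Its Lipschitz constants are at most $7/8$ in $x$ and $1/8$ in $\mu$, so $b\in\mathcal B$.

Suppose $F_i(\mu_{x,w})$ does not depend on $x\in\mathcal X$, and denote it by $F_i(w)$. On $\mathcal X$, system (1) becomes $\dot x_i=(a_i(w)-x_i)/4$, where
$$a_i(w)=c_i+\tfrac R2F_i(w)e_1.$$
Hence Assumption 1 holds.

In particular, let $m(\mu)=(\langle\chi_i,\mu\rangle)_i$. Every sum $\sum_i\pm\chi_i$ is $1/R$-Lipschitz, so $\|m(\mu)-m(\nu)\|_1\le W_1(\mu,\nu)/R$. Also $m(\mu_{x,w})=w$ for $x\in\mathcal X$. By composing with $m$, we may thus use any $[0,1]$-valued functions $F_i$ of sub-probability vectors that are 1-Lipschitz in $\ell^1$.

For C.2 and C.3, set $R=300\epsilon/\kappa$. Take an even number $n\asymp\epsilon^{-d}$ of sites.

### C.2 Lower bound on the number of features

Let every $F_i$ equal $F(w)=\sum_j\min(w_j,4/n)$. Suppose a model with $k+1\le n/68$ has error at most $\epsilon$, and apply Corollary 2.3.

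By Carathéodory's theorem, there is a probability vector $\nu$ with at most $k+1$ nonzero entries and $\sum_i\nu_if_i=\sum_iu_if_i$. Then $w'=w^*+(\nu-u)/4$ satisfies $w'\ge u/4$ and lies in $\mathcal F$.

At least $3n/4$ indices have $w_j^*\le4/n$. For those outside the support of $\nu$, the corresponding term of $F$ drops by $1/(4n)$. Only terms in the support of $\nu$ can rise, each by at most $4/n$. Therefore
$$F(w^*)-F(w')\ge\frac{3n/4-(k+1)}{4n}-\frac{4(k+1)}n\ge\frac18.$$
Inequality (5) gives $2\epsilon/\kappa\ge\frac14\cdot\frac R2\cdot\frac18=R/64$, contrary to the choice of $R$. Thus $k+1>n/68$.

### C.3 Lower bound on the size

We use two results from real algebraic geometry. In both, $C$ is an absolute constant and $D\ge2$. A *cell* of a finite family of polynomials is a connected component of a nonempty set on which all their signs are prescribed.

**(F1)** A family of $m$ polynomials of degree at most $D$ in $\ell$ variables has at most $(CmD)^\ell$ cells [16, Chapter 7].

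**(F2)** Consider $m$ polynomials of degree at most $D$ in $(\theta,y)\in\mathbb R^\ell\times\mathbb R^q$. There is a family of at most $(mD)^{Cq}$ polynomials in $\theta$, of degree at most $D^{Cq}$, with the following property. On each of its cells, the set of sign vectors that the original polynomials attain as $y$ varies is constant [16, Algorithm 14.1, Block Elimination].

The next lemma applies the counting method of [10] to rest states. The use of (F2) for such counts also appears in [17].

**Lemma C.1.** *Let each of $\mathcal T_1,\dots,\mathcal T_M\subset(\mathbb R^d)^n\times\Delta_n$ be defined by at most $4n$ polynomial equations or inequalities of degree at most two. Suppose that, for every $\alpha\in\{0,1\}^M$, some ReLU model of size at most $P$ has a rest state in $\mathcal T_j$ exactly when $\alpha_j=1$. Then $P\ge c_d\sqrt M/n$.*

*Proof.* Fix a graph, with parameter vector $\theta$ of length at most $P$. On $n$ atoms, its ReLU units have at most $2^{nP}$ on/off patterns. For a fixed pattern, all pre-activations and outputs are polynomials in $(\theta,x,w)$ of degree at most $P+1$, since each node raises the degree by at most one.

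Whether $(x,w)$ is a rest state in $\mathcal T_j$ is therefore determined by the signs of at most $nP2^{nP}+4n$ polynomials. Apply (F2) for each $j$, with $y=(x,w)$ and $q=n(d+1)$. Then apply (F1) to the union of the $M$ resulting families. The graph realizes at most $2^{C_d(P\log(2M)+n^2P^2)}$ strings $\alpha$.

There are at most $2^{C_dP^2}$ graphs, so $M\le C_d'(P\log(2M)+n^2P^2)$. The claim follows because $\log(2M)\le2\sqrt M$. ∎

By the Gilbert–Varshamov bound, there are $M\ge e^{n/16}$ binary words of length $n/2$ at mutual Hamming distances at least $n/8$. Encode each bit by the pair of masses $(3,1)/(2n)$ or $(1,3)/(2n)$. This gives $\bar w^1,\dots,\bar w^M\in\Delta_n$ at mutual $\ell^1$ distances at least $1/4$.

For $\alpha\in\{0,1\}^M$, use (9) with every $F_i$ equal to
$$F^\alpha(w)=\max_j\ \alpha_j\min\Big\{\frac1{16},\Big(\frac18-\|w-\bar w^j\|_1\Big)_+\Big\}.$$
If $w\in\Delta_n$ and $w\ge\frac{31}{32}\bar w^j$, then $\|w-\bar w^j\|_1\le1/16$. Consequently $a_i(w)=c_i+\alpha_jRe_1/32$.

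Take a ReLU model with error at most $\epsilon<\kappa R/256$. Theorem 2.2(ii), with $\beta=1/32$, gives a rest state with $x\in\mathcal X$ and $w\ge\frac{31}{32}\bar w^j$. By part (i), every such rest state satisfies
$$\Big|\sum_iw_i(x_i-c_i)\cdot e_1-\frac{\alpha_jR}{32}\Big|<\frac R{64}.$$
So the model has a rest state in
$$\mathcal T_j=\Big\{(x,w)\in\mathcal X\times\Delta_n:\ w\ge\tfrac{31}{32}\bar w^j,\ \ \sum_iw_i(x_i-c_i)\cdot e_1\ge\tfrac R{64}\Big\}$$
exactly when $\alpha_j=1$. Lemma C.1 yields $P(\mathcal B,\epsilon)\ge c_de^{n/32}/n$.

### C.4 Upper bounds

Let $b\in\mathcal B$, and clip each output coordinate of the model to $[-1,1]$. Clipping does not increase the drift error, and both flows now stay in $Q=[-T,1+T]^d$. Grönwall's inequality for $\|x(t)-\hat x(t)\|_w$ gives
$$\mathcal E(b,\hat b)\le Te^{2T}\sup_{Q\times\mathcal P(Q)}|b-\hat b|.\tag{10}$$

Take a grid $\xi_1,\dots,\xi_n$ on $Q$ with spacing $h$, so that $n\asymp h^{-d}$. As features, use the standard hat functions $\omega((x-\xi_i)/h)$, where
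$$\omega(x)=\big(1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\big)_+.$$
These are ReLU networks of bounded size and form a partition of unity on $Q$. If $z_i$ are their averages under $\mu$, then $\mu_z=\sum_iz_i\delta_{\xi_i}$ satisfies $W_1(\mu,\mu_z)\le\sqrt d\,h$.

Let $\mathcal N$ be the set of probability measures on the grid whose masses are multiples of $1/n$. It has $\binom{2n-1}{n}\le4^n$ elements. Order the grid along a path with steps of length $h$, and round the cumulative sums of $z$ down to multiples of $1/n$. This moves mass less than $1/n$ across each step. Thus $\mu_z$ is within distance $h$ of $\mathcal N$.

For every ordered pair in $\mathcal N$, choose an optimal 1-Lipschitz Kantorovich potential. Call this collection $\mathcal G$. For $\nu\in\mathcal N$, put
$$D_\nu(z)=\max_{g\in\mathcal G}\langle g,\mu_z-\nu\rangle.$$
Comparing $\mu_z$ with a nearest element of $\mathcal N$ gives $W_1(\mu_z,\nu)-2h\le D_\nu(z)\le W_1(\mu_z,\nu)$.

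Before clipping, define the $l$-th output as
$$\min_{i\le n,\ \nu\in\mathcal N}\big[b_l(\xi_i,\nu)+\|x-\xi_i\|_1+D_\nu(z)\big].$$
Every term is at least $b_l(x,\mu_z)-2h$. A nearest pair $(\xi_i,\nu)$ gives a term at most $b_l(x,\mu_z)+C_dh$. The drift error is therefore $O(h)$.

A maximum or minimum of $q$ numbers is a ReLU network of size $O(q)$, so the model has size $e^{O(n)}$. Taking $h\asymp\epsilon$ in (10) completes the proof. ∎

## Appendix D. Proof of Theorem 2.5

**Upper bounds.** Every $b\in\mathcal B_r$ is itself an $r$-feature model. By [9, Theorem 2], a Lipschitz function on a fixed cube in $\mathbb R^m$ can be approximated uniformly within $\delta$ by a ReLU network of size $O(\delta^{-m/2})$. The constant depends only on the cube and the Lipschitz bound. Apply this to the coordinates of $g$ on $Q$ and of $G$ on $Q\times[-2,2]^r$, and use (10).

**Features.** Take $n=r+1$ sites with $R=1/(4n)$. In (9), let $F_i(\mu)=\langle\chi_i,\mu\rangle$ for $i\le r$, and $F_n=0$. This drift lies in $\mathcal B_r$: take $g=(R\chi_i)_{i\le r}$, and write $F_i$ as $z_i/R$ clipped to $[0,1]$.

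Suppose $k<r$ and $\epsilon<\kappa/(256n^3)$. Corollary 2.3 applies. There is a vector $v$ with
$$\sum_iv_i=0,\qquad\sum_iv_if_i=0,\qquad\max_i|v_i|=\frac1{4n}.$$
It satisfies $\sum_{i\le r}|v_i|\ge1/(4n)$. Applying (5) to $w^*$ and $w^*+v$ gives $2\epsilon/\kappa\ge R/(32n^2)$. Thus $\epsilon\ge\kappa/(256n^3)$, a contradiction.

**Size.** Put $\delta=1/(8r)$ and $R=17r\epsilon/\kappa$, and take $\epsilon$ small enough that $R\le\delta$. Choose points $s_1,\dots,s_r$ whose open balls of radius $2\delta$ are disjoint and lie in $\Omega\cap\{x_1\le1/2\}$. Define
$$g_j(x)=\min\{\delta,(2\delta-|x-s_j|)_+\}.$$
Choose a set $\Pi$ of order $R^{-d}$ further sites, whose open balls of radius $2R$ are disjoint and lie in the other half of $\Omega$. Finally, choose an $R$-separated set $Z\subset[\delta/(4r),\delta/(2r)]^r$ with $|Z|\asymp R^{-r}$.

For $\alpha\in\{0,1\}^{\Pi\times Z}$, form (9) using all these sites. Take $F=0$ at each $s_j$, and at $p\in\Pi$ take
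$$F_p(\mu)=\max_{z\in Z}\ \alpha_{p,z}\big(1-|\langle g,\mu\rangle-z|/R\big)_+.$$
This drift belongs to $\mathcal B_r$. For each $p$, it satisfies Assumption 1 with the $r+1$ sites $s_1,\dots,s_r,p$, because on their balls $\langle g,\mu_{x,w}\rangle=\delta(w_1,\dots,w_r)$.

For $z\in Z$, let
$$w^z=\Big(z_1/\delta,\dots,z_r/\delta,\ 1-\sum_jz_j/\delta\Big).$$
All its entries are at least $1/(4r)$, and the last is at least $1/2$. Since $\epsilon<\kappa R/(16r)$, Theorem 2.2(ii) with $\beta=0$ gives every $\epsilon$-accurate model a rest state in these balls with masses $w^z$. By part (i), every such rest state satisfies
$$|x_{r+1}-p-\alpha_{p,z}Re_1/2|\le2\epsilon/\kappa<R/4.$$
Hence one with $(x_{r+1}-p)\cdot e_1\ge R/4$ exists exactly when $\alpha_{p,z}=1$. Lemma C.1, with $n=r+1$ and $M=|\Pi||Z|\asymp\epsilon^{-(d+r)}$, gives the lower bound. ∎

## Appendix E. Proof of Theorem 3.1

The upper bound follows from $\mathcal B_{\rm pair}\subset\mathcal B$. For the lower bound, set
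$$R=3000\epsilon/\kappa,\qquad n=\lfloor1/(4R)\rfloor^d,\qquad s=\lfloor\sqrt n/4\rfloor.$$
We show that $k=\lfloor c_0s/\log n\rfloor$ features do not suffice when $c_0$ is a small absolute constant and $n$ is large.

*Step 1: a random set system.* We use sign-pattern counting as in [18]. Form independent sets $S_1,\dots,S_n\subset\{1,\dots,n\}$, each from $s$ uniform draws with replacement. Call $(H_1,\dots,H_n)$ *realizable* if
$$H_j=\{i:\ell_j(f_i)\ge1\}$$
for some $f_1,\dots,f_n\in\mathbb R^k$ and affine functions $\ell_1,\dots,\ell_n$. Such a tuple is determined by the signs of $n^2$ quadratics in $n(2k+1)$ variables. By (F1) and the choice of $c_0$, there are at most $2^{sn}/4$ realizable tuples.

For a fixed tuple with all $|H_j|\le n/2$, the probability that $S_j\subset H_j$ for every $j$ is at most $2^{-sn}$. By Chernoff's bound, the probability that some index is drawn more than $2s$ times is at most $ne^{-s/3}<1/2$. We can therefore fix sets with two properties:

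- No realizable tuple has $S_j\subset H_j$ and $|H_j|\le n/2$ for every $j$.
- Every index belongs to at most $2s$ of the sets.

Let $A_{il}=1$ if $i$ and $l$ lie in a common $S_j$, and $A_{il}=0$ otherwise. Each row sum is at most $2s^2\le n/8$. Use (9) with $F_i(w)=(Aw)_i$. This drift equals $\int b(x,\delta_y)\,\mu(dy)$, so it belongs to $\mathcal B_{\rm pair}$.

*Step 2: concentrating mass without changing the features.* Suppose a $k$-feature model has error at most $\epsilon$. Take $w^*$ and $f_i$ from Corollary 2.3, and put $\bar f=\sum_iu_if_i$. Linear programming duality gives
$$\max\Big\{\nu(S_j):\ \nu\ge0,\ \sum_i\nu_i=1,\ \sum_i\nu_if_i=\bar f\Big\}=\min\big\{\ell(\bar f):\ \ell\text{ affine},\ \ell(f_i)\ge\mathbf 1_{S_j}(i)\ \forall i\big\}.$$
Suppose this value were at most $1/2$ for every $j$. By Markov's inequality, the minimizers would define a realizable tuple excluded in Step 1. Hence $\nu(S_j)>1/2$ for some $j$ and some feasible $\nu$. For this vector,
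$$\nu^\top A(\nu-u)\ge\tfrac14-\tfrac18=\tfrac18.$$
The vectors $w'=w^*+(\nu-u)/4$ and $w''=w^*+(\nu-u)/8$ lie in $\mathcal F$ and dominate $\nu/8$. By (5),
$$\frac{2\epsilon}\kappa\ge\frac R{128}\,\nu^\top A(\nu-u)\ge\frac R{1024},$$
contrary to the choice of $R$. ∎

## Appendix F. Proof of Theorem 3.2

**Part (i).** The domain contains $n=2L^d$ sites of $\Lambda$, arranged in pairs at distance $4$. Take $R=1$. In $\mathcal X$, atoms in the same pair are at distance at most $6$, and atoms in different pairs are at distance at least $10$. Let a bar denote the mass-weighted mean within a pair. Then
$$\dot x_i=7(c_i-x_i)+\bar x-x_i.$$
This field points strictly inward when $|x_i-c_i|=1$, so $\mathcal X$ is forward invariant. Its equilibrium is $a_i(w)=(7c_i+\bar c)/8$, which lies within $1/2$ of $c_i$. The deviation $y=x-a(w)$ solves $\dot y_i=-8y_i+\bar y$, and so $\|y(t)\|_w\le e^{-7t}\|y(0)\|_w$. Assumption 1 holds.

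Suppose $k\le n/8$ and the error $\epsilon$ is less than $\kappa/1024$. Apply Corollary 2.3. At least $n/4$ pairs have $w^*$-mass at most $4/n$. In each such pair $p$, transfer mass $v_p/(4n)$ from the first site to the second, where $v_p\in[-1,1]$. The resulting vector $w'$ satisfies $w'\ge u/4$.

Membership of $w'$ in $\mathcal F$ imposes $k$ homogeneous linear conditions on $v$. An extreme point of the resulting polytope has at most $k$ coordinates in $(-1,1)$. At such a point, at least $n/8$ pairs have $|v_p|=1$. In each of them, $\bar c$ moves by at least $1/4$, so both equilibrium positions move by at least $1/32$. Inequality (5) gives
$$\frac{2\epsilon}\kappa\ge\frac n8\cdot2\cdot\frac1{4n}\cdot\frac1{32}=\frac1{512},$$
a contradiction.

**Part (ii).** The map $K(x)=\phi(|x|)x$ is smooth, odd and compactly supported. Fourier inversion gives $K(x)=\mathbb E[\gamma(\xi)\sin(\xi\cdot x)]$, with $\gamma$ bounded and $\mathbb E|\xi|<\infty$. Let $K_J$ be the average over $J$ independent frequencies $\xi_j$. It is uniformly bounded. By Markov's inequality, its Lipschitz constant is at most a fixed constant with probability at least $3/4$.

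Consider the model $U(x)+\int K_J(y-x)\,\mu(dy)$. It uses the $2J$ averages of $\cos(\xi_j\cdot y)$ and $\sin(\xi_j\cdot y)$. Clipping these inputs to $[-1,1]$ makes its interaction map globally Lipschitz.

Both flows have uniformly bounded speed, so differences of positions remain in a cube of side $CL$. Apply Hoeffding's inequality on a $\delta$-net of this cube. For $J=O(\delta^{-2}\log(L/\delta))$, some choice of frequencies satisfies $|K_J-K|\le C\delta$ on the whole cube.

The Lipschitz constant of $b_{\rm add}$ does not depend on $L$. Grönwall's inequality therefore bounds the rollout error by $C'\delta$. Taking $\delta$ to be a small constant multiple of $\epsilon$ completes the proof. ∎
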